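# Capacitated p-facility location on the line with unimodal costs and bounded demands: approximation in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study p-facility location on the line with unimodal service costs, where the cost of a facility is an arbitrary function of its load. This allows hard capacities and minimum loads. For splittable, polynomially bounded demands we give a quasi-polynomial time approximation scheme. It violates no load restriction, respects the bound p, and makes all of its error in the service cost. Under the Exponential Time Hypothesis the model has no polynomial time approximation scheme; this lower bound uses either minimum loads or a weighted bound on the open facilities. Applications include capacitated multi-item lot-sizing with backlogging and a limited number of setups, and Monroe's voting rule for single-peaked electorates.

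*Keywords:* Facility location; Hard capacities; Approximation schemes; Computational complexity

## 1. Introduction

Hsu, Lowe and Tamir [9] solved the uncapacitated p-facility location problem on the line in polynomial time when each customer's service cost is unimodal in the position of its server. Their recursion works because every customer uses one of the two open facilities next to it. With capacities, a customer may have to pass any number of open facilities, and the problem becomes strongly NP-hard [11].

We show that unimodality still suffices for approximation within 1+ε in quasi-polynomial time, provided that demands are splittable and polynomially bounded. Facility costs may depend on the loads in any way, and no constraint is relaxed. We also show that, for this general model, polynomial time is impossible under the Exponential Time Hypothesis (ETH).

The algorithm belongs to a family of recursive schemes that summarize a solution by a few breakpoints and pay for the rounding with a little extra coverage [2, 3, 8]. One step uses linear grouping [7]. In our problem no extra facility or capacity can be bought. The new ingredient is an exchange argument that changes no load: of two crossing streams of customers, one can always be made independent of the fine detail at one of its ends. A binary search with this argument splits the line into two nearly independent parts.

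## 2. The model

There are m sites, numbered 1,…,m from left to right, and n customers of unit demand. A splittable integer demand d counts as d customers, so n is the total demand. Serving customer i at site j costs $c_{ij}\in[0,\infty]$. The costs are *unimodal*:

$$c_{ik}\le \max\{c_{ij},c_{il}\}\qquad\text{for all } i \text{ and all } j<k<l. \tag{1}$$

Equivalently, every set $\{j: c_{ij}\le\gamma\}$ is an interval. The costs are *one-sided* if each customer's cost is infinite to the left of some site and nondecreasing from that site on.

An assignment σ sends each customer i to a site σ(i). The *load* $y_j$ is the number of customers sent to j, and j is *open* if $y_j>0$. Site j has an arbitrary cost function $f_j:\{0,\dots,n\}\to[0,\infty]$ and an integer weight $w_j\ge0$. Put

$$F(\sigma)=\sum_j f_j(y_j),\qquad S(\sigma)=\sum_i c_{i\sigma(i)},\qquad w(\sigma)=\sum_{j\text{ open}}w_j .$$

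The assignment is *feasible* if F(σ) and S(σ) are finite and w(σ) ≤ p. The goal is to minimize F+S. Unit weights give the usual bound of p facilities, and infinite values of $f_j$ express capacities and minimum loads. Let N = m+n+p.

Exact algorithms for capacitated models on the line need more structure than (1). Mirchandani, Kohli and Tamir [13] treat distance-based models, and Paul and Williamson [14] treat Monge cost matrices. Even et al. [6] solve the capacitated problem with unit demands in which each customer costs zero on an interval and is forbidden elsewhere.

Approximation algorithms are known for one-sided costs with fixed opening costs and no bound p, which is multi-item lot-sizing. Levi, Lodi and Sviridenko [11] obtain the ratio 2 for equal capacities, and Li [12] obtains 10 for arbitrary capacities. Unlike ours, these algorithms run in polynomial time and allow large demands. For general unimodal costs we know of no earlier constant ratio that respects both the capacities and p, even in quasi-polynomial time.

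**Theorem 1.** *Assume (1), and let 0 < ε ≤ 1. With $2^{O(\varepsilon^{-5}\log^9(N/\varepsilon))}$ arithmetic operations one can compute a list of feasible assignments with the following property. For every feasible $\sigma^*$, the list contains an assignment τ with*

$$w(\tau)=w(\sigma^*),\qquad F(\tau)\le F(\sigma^*),\qquad S(\tau)\le(1+\varepsilon)S(\sigma^*).$$

In particular, the best member of the list is within 1+ε of optimal.

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that, unless ETH fails, the problem cannot be approximated within $1+\varepsilon_0$ in time $2^{O((\log N)^\beta)}$ for any β < 3/2. This holds for one-sided service costs whose finite values are integers of size $N^{O(1)}$, with facility costs in {0,∞}, in each of the following cases:*

*(a) each site j is either closed or has load exactly $u_j$, and the bound p is ineffective;*

*(b) each site j has an ordinary capacity $u_j$, and $w_j=u_j$.*

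## 3. The algorithm

We work with rounded costs. A *window instance* has sites, facility costs, weights and a bound p as above. Each customer i has nested intervals of sites

$$W_i^0\subseteq W_i^1\subseteq\dots\subseteq W_i^L,$$

called its *windows*, some of which may be empty. A *plan* σ gives each customer a level ℓ(i) and a site $\sigma(i)\in W_i^{\ell(i)}$. It is feasible if F(σ) < ∞ and w(σ) ≤ p.

For h = 1,…,L, let $T_h(\sigma)$ be the number of customers of level at least h. We write T(σ) for the vector of these numbers and compare such vectors coordinatewise.

The following parameters remain fixed throughout the recursion:

$$\mu=\lceil\log_2N\rceil,\quad s=8(L+1)^2(4\mu+1),\quad \eta=\frac{\varepsilon}{24\mu s},\quad K=\lceil s/\eta\rceil+2\mu+4 .$$

### The recursion

A set Π of half-integers that contains 1/2 and m+1/2 divides the sites into intervals. We call the members of Π *cuts* and the intervals *cells*.

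A *split* (Π,Y,A) consists of a set of cuts with at most K cells, a union Y of cells with

$$\lfloor m/4\rfloor\le|Y|\le m-\lfloor m/4\rfloor,$$

and a set A of customers. A customer is *foreign* in a plan if it belongs to A and is served outside Y, or does not belong to A and is served in Y. The plan *fits* the split if, for every foreign customer i, the whole cell of σ(i) is contained in $W_i^{\ell(i)}$.

Given a split, choose an integer $u_C\ge0$ for each cell C, intended as its number of foreign customers. We require

$$\sum_{C\not\subseteq Y}u_C\le|A|,\qquad \sum_{C\subseteq Y}u_C\le n-|A|.$$

Define a window instance $I_1$ as follows.

- Keep the sites of Y. Contract each cell C outside Y to one site of weight zero, whose facility cost is zero at load $u_C$ and infinite at every other load.
- Keep the customers of A. A window keeps its sites in Y, and includes a contracted cell exactly when it contained the entire cell.
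- For each cell C in Y, add $u_C$ dummy customers, all of whose windows equal C.

The new windows are again nested intervals. Define $I_2$ in the same way from the complements of Y and A. Each of the two instances has at most n customers.

Plans $\tau_1,\tau_2$ for $I_1,I_2$ with finite facility costs can be *merged*. For each cell C, the $u_C$ customers assigned to its contracted site in one instance take the places of its $u_C$ dummies in the other. They keep their levels, which is permissible because their windows contain C. The merged plan τ satisfies

$$F(\tau)=F(\tau_1)+F(\tau_2),\quad w(\tau)=w(\tau_1)+w(\tau_2),\quad T(\tau)\le T(\tau_1)+T(\tau_2). \tag{2}$$

Conversely, let τ be a feasible plan that fits the split, and let $u_C$ count its foreign customers in C. Move each foreign customer to the contracted site of its cell, and put a dummy of level zero in its old place. This gives feasible plans for $I_1$ and $I_2$ that satisfy (2) with equality throughout.

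The next lemma, proved below, says that few splits need to be tried.

**Lemma 1.** *For a window instance with m ≥ 4, one can compute in time $N^{O(K)}$ a family of splits with the following property. For every plan σ there is a plan σ′ with the same loads that fits a split of the family and satisfies $T(\sigma')\le(1+2\eta)^sT(\sigma)$.*

The algorithm returns a list of feasible plans, as follows.

1. If m ≤ 16K, process the customers one at a time. Record every attainable pair consisting of a load vector and a vector T, together with a plan attaining it. There are at most $(n+1)^{16K+L}$ such pairs.
2. Otherwise, try every split from Lemma 1 and every admissible vector $(u_C)$. Solve $I_1$ and $I_2$ recursively, and merge every pair of returned plans.
3. In either case, discard the infeasible plans. For each value of (w,T), retain one plan of least facility cost.

### The exchange argument

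A nonempty window {j,…,j′} has two *ends*, located at j−1/2 and j′+1/2. An end is identified by its customer and its *type*, which consists of a level and a side. Different ends may have the same position. An end *lies in* an interval of sites if it is located between two sites of that interval.

A *frame* is a set of cuts together with a set of *active* ends, none of them located at a cut. A plan *respects* the frame if, for every i, each end of $W_i^{\ell(i)}$ that lies in the cell of σ(i) is active. Whenever we add a cut, we deactivate the ends located there. A plan that respected the frame still does so afterwards.

A *block* is an interval that is a union of cells; it may be empty. A customer *links* two disjoint blocks if it has an active end in each.

Fix disjoint blocks $B_1<B_2<B_3<B_4$. For an ordered pair of types we define two *classes*.

- The *right class* contains the customers whose end of the first type is active and lies in $B_2$, and whose end of the second type is active and lies in $B_4$.
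- The *left class* is defined in the same way, with $B_3$ in place of $B_2$ and $B_1$ in place of $B_4$.

In both cases the first end is called *inner* and the second *outer*. There are $8(L+1)^2$ classes, and a customer may belong to several. Order a right class by the positions of its outer ends, rightmost first, and a left class leftmost first. Break ties by customer index.

A *move* on a class chooses a prefix of this order. It deactivates the inner ends of the members in the prefix and the outer ends of the remaining members, and it adds at most 1/η cuts. A move empties its class and enlarges no other class.

**Lemma 2.** *Let σ respect the frame, let P be a nonempty left class, and let Q be a nonempty right class. There are a move on P or on Q, and a plan σ′ respecting the resulting frame, such that σ′ has the same loads as σ and $T(\sigma')\le(1+2\eta)T(\sigma)$.*

**Proof.** Let a and b be the levels of the inner and outer ends of Q. For i ∈ Q, the window $W_i^{\max\{a,b\}}$ meets both $B_2$ and $B_4$, so it contains $B_3$. Likewise, the higher of the two relevant windows of a member of P contains $B_2$.

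Call i ∈ Q a *resident* if ℓ(i) = a and σ(i) ∈ $B_2$. Call it a *traveller* if ℓ(i) = b and σ(i) ∈ $B_4$. If there are r residents and t travellers, put

$$k_Q=\begin{cases} r,& a\ge b,\\ \min\{r,\lfloor\eta t\rfloor\},& a<b.\end{cases}$$

Define residents, travellers and $k_P$ for P symmetrically. By reflecting the line if necessary, assume $k:=k_Q\le k_P$.

Let R consist of the first k residents of Q, and let R′ be any k residents of P. These sets are disjoint, since they are served in different blocks. Pair them off and exchange the sites within each pair. Give the members of R level max{a,b}, and give the members of R′ the higher of the two levels of P.

The loads are unchanged. Every moved customer is now served in a block that is contained in its window, so the plan still respects the frame. For the same reason, no member of R′ has become a resident of Q: the window of a resident has an end in $B_2$. The travellers of Q are unchanged.

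The levels in R rise only if a < b. In that case at most ηt customers rise to level b. This affects only the numbers $T_h$ with h ≤ b, and each of these was at least t. The same reasoning applies to R′, because $k\le k_P$. Thus T grows by a factor of at most 1+2η. No level will be changed again.

*Case I: k = r.* No resident of Q remains. We may therefore deactivate all inner ends of Q, and the plan respects the new frame.

*Case II: k < r.* Then a < b and k = ⌊ηt⌋. The level-b window of each member of Q meets $B_2$. Hence the outer end is its right end, and the window contains every site from the beginning of $B_3$ up to that end. Its left end lies in no cell of $B_3\cup B_4$.

Let $Q^+$ be the prefix of Q that precedes the first remaining resident, and put $Q^-=Q\setminus Q^+$. The set $Q^+$ contains R and contains no resident. Its inner ends can therefore be deactivated. It remains to deactivate the outer ends of $Q^-$, and only the travellers in $Q^-$ can be affected by this.

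List these travellers as $i_1,\dots,i_v$, where v ≤ t, so that their sites satisfy $j_1\le\dots\le j_v$. Let $j_{1-k},\dots,j_0$ be the sites in $B_3$ now used by R, listed with multiplicity. Send $i_u$ to $j_{u-k}$ for each u, and send the members of R to $j_{v-k+1},\dots,j_v$.

Again the loads are unchanged. Each $i_u$ stays in its level-b window, because it does not move to the right and remains in $B_3\cup B_4$. Each member of R also stays in its level-b window, because its outer end is at least as far right as that of every $i_u$. We do not deactivate the outer ends of R unless they fall on a cut, so these customers respect the frame.

Add a cut at $j_z+1/2$ for every multiple z of k+1 with 1 ≤ z ≤ v. The number of these cuts is at most t/(k+1) < 1/η.

If u ≤ k, then $i_u$ is now in $B_3$, and its cell does not contain its outer end. If u > k, one of the integers u−k,…,u is a multiple z of k+1. Then

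$$j_{u-k}<j_z+\tfrac12\le j_u+\tfrac12\le\text{the position of the outer end of } i_u .$$

So again the outer end does not lie in the cell serving $i_u$. All outer ends of $Q^-$ can now be deactivated, which completes the move. □

Apply Lemma 2 for as long as some left class and some right class are both nonempty. After at most $8(L+1)^2$ moves,

$$\text{no customer links } B_1 \text{ and } B_3,\quad\text{or}\quad\text{no customer links } B_2 \text{ and } B_4. \tag{3}$$

We call this *uncrossing* $(B_1,B_2,B_3,B_4)$. Ends are never reactivated, so a link that has been removed does not return.

**Proof of Lemma 1.** Cut the line into four blocks, each with at least ⌊m/4⌋ sites, and make every end that is not located at a cut active. Every plan respects this frame. Uncross the four blocks.

By (3), we can now partition the line into consecutive blocks

$$X<U<Y<V<X'$$

such that no customer links Y with X or with X′, and each of Y and X ∪ X′ has at least ⌊m/4⌋ sites. Initially one of X and X′ is empty. We shrink U and V while maintaining these properties.

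If |U| ≥ 2, add a cut that divides U as evenly as possible into U′ < U″. Uncross (X,U′,U″,Y), and then uncross (U′,U″,Y,X′). There are two possibilities.

- No customer links U′ and Y. We add U′ to X and replace U by U″.
- Some customer links U′ and Y. By the two instances of (3), no customer links U″ with X or with X′. We add U″ to Y and replace U by U′.

The boundary between two joined blocks is a cut and carries no active end. Thus the properties are maintained. The block V is treated symmetrically.

After at most μ halvings of each, U and V have at most one site each, so no end lies in them. We have performed at most 4μ+1 uncrossings, and hence at most s moves. There are at most 4+2μ+s/η ≤ K cells. The final plan σ′ has the loads of σ and satisfies $T(\sigma')\le(1+2\eta)^sT(\sigma)$.

Let A be the set of customers with an active end in Y. All active ends of these customers lie in Y, while the other customers have no active end in Y. A foreign customer therefore has no active end in the cell that serves it. Since σ′ respects the frame, that customer's window has no end in this cell at all, and so contains it. Hence σ′ fits (Π,Y,A), where Π is the final set of cuts.

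Finally, this split is determined by the sequence of moves, because the decisions about blocks depend only on the frame. A move is specified by a class, a prefix length and at most 1/η cuts. We can therefore run the procedure with every possible sequence of moves, without knowing σ. The number of sequences is at most

$$\bigl(8(L+1)^2(n+1)(m+1)^{1/\eta}\bigr)^{s}=N^{O(K)}. \qquad\square$$

### Accuracy and complexity

**Proof of Theorem 1.** If m > 16K, each subproblem has at most m−⌊m/4⌋+K ≤ 7m/8 sites. The recursion therefore has depth at most 6μ.

Suppose that the recursion below a window instance has height d. We claim that, for every feasible plan σ of that instance, the returned list contains a plan τ with

$$w(\tau)=w(\sigma),\qquad F(\tau)\le F(\sigma),\qquad T(\tau)\le(1+2\eta)^{sd}\,T(\sigma). \tag{4}$$

For d = 0 this follows from the enumeration. For d > 0, replace σ by the plan σ′ of Lemma 1. It has the same loads, and hence the same F and w. Decompose σ′ into plans for $I_1$ and $I_2$, apply the induction hypothesis to both, and merge the results using (2). Step 3 of the algorithm preserves (4). At the root, the factor in (4) is at most

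$$(1+2\eta)^{6\mu s}\le e^{\varepsilon/2}\le1+\varepsilon .$$

Now consider the original problem. Let $c^*$ be the largest service cost incurred in $\sigma^*$. We try every finite entry of the cost matrix as $c^*$ and take the union of the resulting lists. Put

$$L=\lceil\log_{1+\varepsilon}(n/\varepsilon)\rceil,\qquad \gamma_h=(1+\varepsilon)^h\,\frac{\varepsilon c^*}{n},\qquad W_i^h=\{j:c_{ij}\le\gamma_h\}.$$

By (1), this defines a window instance, and $\gamma_L\ge c^*$. The rounded cost of a plan is

$$\widehat S=\sum_i\gamma_{\ell(i)}=n\gamma_0+\sum_{h=1}^L(\gamma_h-\gamma_{h-1})T_h, \tag{5}$$

and it is at least the true service cost.

Give each customer in $\sigma^*$ its least possible level. Then $\gamma_{\ell(i)}\le\gamma_0+(1+\varepsilon)c_{i\sigma^*(i)}$, so $\widehat S(\sigma^*)\le(1+2\varepsilon)S(\sigma^*)$. By (4) and (5), the list contains a plan τ with the required weight and facility cost, and with

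$$S(\tau)\le(1+\varepsilon)(1+2\varepsilon)S(\sigma^*)\le(1+5\varepsilon)S(\sigma^*).$$

Running the algorithm with ε/5 gives the stated accuracy.

Each call makes $N^{O(K)}$ recursive calls, and each returned list has at most $(p+1)(n+1)^L$ members. The total work is thus $N^{O(K\mu)}$. Since $K=O(L^4\mu^3/\varepsilon)$ and $L=O(\varepsilon^{-1}\log(N/\varepsilon))$, this is the stated bound. □

**Remarks**

1. The exchanges need not be computed. They only show that a good plan fits one of the enumerated splits. Since they preserve every load, no regularity of the functions $f_j$ is needed.
2. Condition (1) cannot be weakened to bimodality. The Node Cover reduction in [9] uses bimodal costs in {0,∞}, so even feasibility is then NP-hard.
3. Some bound on the demands is necessary. If demands are written in binary, feasibility with prescribed batch sizes contains Subset Sum.

## 4. The lower bound

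We use two published results.

- Under ETH, 3-SAT with $M_0$ clauses cannot be solved in time $2^{o(M_0)}$ [10].
- There are a constant δ > 0 and a polynomial time reduction that maps such a formula to a 3-CNF formula with $M\le M_0(\log M_0)^{O(1)}$ clauses. It preserves satisfiability. If the input is unsatisfiable, every truth assignment violates at least δM of the new clauses [5].

Grouping the output of this reduction to obtain a quasi-polynomial lower bound is a known device; see, for example, [1]. The notation below is local to this section.

**Proof of Theorem 2.** Let $k=\lceil M^{1/3}\rceil$ and $q=2^{3\lceil M/k\rceil}$. Divide the clauses into k nearly equal groups, and do the same with the variables.

A *label* of a variable group is a truth assignment to its variables. A label of a clause group is a truth assignment to the variables occurring in it that satisfies all its clauses. If some group has no label, the formula is unsatisfiable and we stop. Otherwise, repeat labels so that each group has exactly q, numbered 1,…,q.

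A *test* e is a pair consisting of a clause group and a variable group that share a variable. Its weight $\omega_e$ is the number of occurrences of variables of the second group in clauses of the first. Number the tests 1,…,E. Then

$$E\le k^2,\qquad \omega_e\ge1,\qquad \Omega:=\sum_e\omega_e\le3M .$$

For each group g of e, let $\varphi_{e,g}(a)\in\{1,\dots,q\}$ encode the restriction of label a to the shared variables. The same encoding is used for both groups. A labelling passes e if the two codes agree.

If the formula is satisfiable, some labelling passes every test. Otherwise every labelling fails tests of total weight at least δM. Indeed, the labels of the variable groups violate at least δM clauses. Each such clause contains a variable on which these labels disagree with the label of its clause group.

*The instance.* Test e has two *tracks*, numbered 2e−1 and 2e. For a track t of e, put

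$$V_t=(6M)^{2E-t},\qquad \kappa_t=\omega_e/V_t .$$

Then $\kappa_{t+1}\ge2\kappa_t$. Let $Z_g$ be the sum of $V_t$ over the tracks of all tests containing group g. Thus $\sum_gZ_g=2\sum_tV_t$. Put

$$U=2V_1+q,\qquad H=1+q\sum_gZ_g+EU(q+1)+E(q-1).$$

The line consists of blocks of q sites each, numbered from left to right within each block. First comes a block $A_g$ for each of the 2k groups. Then, for e = 1,…,E, come three blocks $B_{2e-1},C_e,B_{2e}$. The capacities are as follows.

| Site | Capacity |
|---|---|
| any site of $A_g$ | $H+Z_g$ |
| site z of $B_{2e-1}$ | $H+2V_{2e-1}+Uz$ |
| site z of $C_e$ | $H+Uz+z-1$ |
| site z of $B_{2e}$ | $H+2V_{2e}+q-z$ |

A *rigid* customer costs zero on a specified interval and is forbidden elsewhere. There are three kinds.

(R1) There are (q−1)H customers with interval $A_g$ for each g. For every other block, there are H customers whose interval is that block.

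(R2) For each e, there are U(q+1) customers with interval $B_{2e-1}\cup C_e$.

(R3) For each e and each z = 1,…,q−1, there is one customer whose interval runs from site z+1 of $C_e$ to site z of $B_{2e}$.

The remaining customers form *bundles*. For each test e, group g of e, label a and track t of e, there is a bundle of $V_t$ customers. They cost zero at site a of $A_g$. They cost $\kappa_t$ at all later sites up to and including site r of $B_t$, where

$$r=\varphi_{e,g}(a)\ \text{ if } t=2e-1,\qquad r=q+1-\varphi_{e,g}(a)\ \text{ if } t=2e .$$

They are forbidden elsewhere. All costs are one-sided, and multiplication by $V_1$ makes the finite ones integers of size $N^{O(1)}$.

In case (a), every open site must be full. In case (b), take p = n. The open capacity is then both at least n and at most n, so again every open site is full. The two cases have the same feasible assignments.

*Feasible assignments.* The customers outside (R1) number exactly H−1, and every open site has load at least H. Hence at most 2k(q−1)+3E sites are open.

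On the other hand, (R1) requires an open site in each block $B_t$ and $C_e$. It also requires q−1 open sites in each $A_g$, because $(q-2)(H+Z_g)<(q-1)H$. All these bounds must therefore be tight. The closed site $a_g$ of each $A_g$ defines a labelling. Let $x_e,z_e,z'_e$ be the open sites of $B_{2e-1},C_e,B_{2e}$.

The rigid customers confined to $B_{2e-1}\cup C_e$ give

$$2H+U(q+1)\le 2H+2V_{2e-1}+U(x_e+z_e)+z_e-1<2H+U(x_e+z_e+1).$$

Hence $x_e+z_e\ge q+1$. Also $z_e\ge z'_e$, since otherwise the customer in (R3) with index $z_e$ has no open site. Equating the total open capacity with n yields

$$\sum_e\bigl[U(x_e+z_e-q-1)+(z_e-z'_e)\bigr]=0 .$$

All terms are nonnegative, so

$$z_e=z'_e=q+1-x_e\qquad\text{for every } e. \tag{6}$$

Call a bundle *displaced* if its zero-cost site is closed. Each track has two displaced bundles. In every feasible assignment, their customers pay a total of $\sum_t2V_t\kappa_t=4\Omega$.

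*The satisfiable case.* Take a labelling that passes every test. Let $x_e$ be the common code in test e, and define $z_e,z'_e$ by (6). Send each displaced bundle to the open site in the block of its track, and leave the other bundles at their zero-cost sites.

Send H customers of (R1) to each open site. For each e, send $Ux_e$ customers of (R2) to $B_{2e-1}$ and the other $Uz_e$ to $C_e$. Send the customers of (R3) with $z<z_e$ to $C_e$ and the others to $B_{2e}$. Every open site is full, and the cost is 4Ω.

*The unsatisfiable case.* Consider any feasible assignment. Let $D_t$ count the customers of track t who pay a positive cost and do not belong to a displaced bundle.

Suppose that the labelling fails test e. One of its two codes differs from $x_e$. If that code is smaller, a displaced bundle of track 2e−1 cannot reach the open site of $B_{2e-1}$. If it is larger, then by (6) a displaced bundle of track 2e cannot reach the open site of $B_{2e}$. Let t be the track so obtained, and let j be the open site of $B_t$.

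By (6) and the table of capacities, the total load at j and the later sites exceeds the number of rigid customers who can use these sites by

$$2\sum_{t'\ge t}V_{t'} .$$

For t = 2e, this count uses the fact that exactly $q-z'_e$ customers of (R3) can use j. The excess must be filled by bundles of tracks t′ ≥ t, since no earlier track reaches j. The displaced bundles of these tracks contain exactly the required number of customers, but $V_t$ of them cannot reach j. Therefore

$$\sum_{t'\ge t}D_{t'}\ge V_t .$$

Multiply by $\kappa_t$ and sum over the failed tests, whose chosen tracks are distinct. This gives

$$\delta M\le\sum_{t'}D_{t'}\sum_{t\le t'}\kappa_t\le2\sum_{t'}D_{t'}\kappa_{t'} .$$

The cost is thus at least 4Ω+δM/2 ≥ 4Ω(1+δ/24).

Consequently, an approximation within 1+δ/25 decides satisfiability. The instance can be constructed in time $N^{O(1)}$, and

$$\log N=O(M/k+k^2\log M)=O(M^{2/3}\log M).$$

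For β < 3/2, an algorithm with running time $2^{O((\log N)^\beta)}$ would therefore solve the original formula in time $2^{o(M_0)}$. □

**Remark.** Theorem 2 does not cover ordinary capacities with unit weights. Whether that case has a polynomial time approximation scheme for F+S remains open. Under ETH, however, the stronger guarantee of Theorem 1 cannot be achieved in polynomial time even there. To see this, give site j capacity $u_j$ and fixed cost $u_j$ in the construction above. Then F ≤ n forces every open site to be full.

## 5. Special cases

The first special case is the lot-sizing application of [9], extended to several items that share a production capacity. Sites are periods, and customers are units of demand. Each demand may have its own holding and backlogging costs, provided that they are nondecreasing in the length of storage or delay. Condition (1) then holds.

The function $f_j$ is the cost of the total quantity produced in period j. It can include a joint setup cost, a capacity, a minimum order quantity, batch charges and quantity discounts. It can also include a unit production cost that varies between periods, which the application in [9] excludes. For polynomially bounded total demand, Theorem 1 gives a quasi-polynomial approximation scheme that uses at most p setups.

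The second special case is Monroe's voting rule. Exactly p candidates are elected, each representing ⌊n/p⌋ or ⌈n/p⌉ voters, and the total misrepresentation is minimized. For unrestricted preferences no constant ratio is achievable in polynomial time unless P = NP [15]. Single-peaked preferences give misrepresentation costs that satisfy (1), and the problem remains NP-hard for them [4].

Use unit weights, and let $f_j$ be zero at the loads 0, ⌊n/p⌋ and ⌈n/p⌉, and infinite otherwise. Since Theorem 1 preserves w exactly, it gives a quasi-polynomial approximation scheme for single-peaked electorates with any nonnegative misrepresentation function.

Finally, the same list is nearly optimal for all convex ordered median objectives simultaneously. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$, and let $S_\lambda$ multiply the kth largest service cost by $\lambda_k$ before summing. Put $\Lambda(t)=\lambda_1+\dots+\lambda_t$. The analogue of (5) is

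$$\widehat S_\lambda=\gamma_0\Lambda(n)+\sum_{h=1}^L(\gamma_h-\gamma_{h-1})\Lambda(T_h).$$

The function Λ is nondecreasing and Λ(t)/t is nonincreasing. So increasing each $T_h$ by a factor of at most 1+ε increases $\widehat S_\lambda$ by at most that factor. Moreover,

$$\gamma_0\Lambda(n)\le\varepsilon\lambda_1c^*\le\varepsilon S_\lambda(\sigma^*).$$

The proof of Theorem 1 therefore gives $S_\lambda(\tau)\le(1+\varepsilon)S_\lambda(\sigma^*)$ for the same τ and every such λ. This includes the center and k-centrum objectives.

## References

[1] S. Aaronson, R. Impagliazzo, D. Moshkovitz, AM with multiple Merlins, Proc. 29th IEEE Conference on Computational Complexity (2014) 44–55.

[2] A. Armbruster, L. Rohwedder, A. Wiese, A (2+ε)-approximation algorithm for the general scheduling problem in quasipolynomial time, arXiv:2511.16536 (2025).

[3] N. Bansal, A. Chakrabarti, A. Epstein, B. Schieber, A quasi-PTAS for unsplittable flow on line graphs, Proc. 38th ACM Symposium on Theory of Computing (2006) 721–729.

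[4] N. Betzler, A. Slinko, J. Uhlmann, On the computation of fully proportional representation, J. Artificial Intelligence Res. 47 (2013) 475–519.

[5] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007), Article 12.

[6] G. Even, R. Levi, D. Rawitz, B. Schieber, S. Shahar, M. Sviridenko, Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs, ACM Trans. Algorithms 4 (2008), Article 34.

[7] W. Fernandez de la Vega, G.S. Lueker, Bin packing can be solved within 1+ε in linear time, Combinatorica 1 (1981) 349–355.

[8] W. Höhn, J. Mestre, A. Wiese, How unsplittable-flow-covering helps scheduling with job-dependent cost functions, Algorithmica 80 (2018) 1191–1213.

[9] V.N. Hsu, T.J. Lowe, A. Tamir, Structured p-facility location problems on the line solvable in polynomial time, Oper. Res. Lett. 21 (1997) 159–164.

[10] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

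[11] R. Levi, A. Lodi, M. Sviridenko, Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities, Math. Oper. Res. 33 (2008) 461–474.

[12] S. Li, Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities, Proc. 28th ACM-SIAM Symposium on Discrete Algorithms (2017); arXiv:1610.02056.

[13] P. Mirchandani, R. Kohli, A. Tamir, Capacitated location problems on a line, Transportation Sci. 30 (1996) 75–80.

[14] A. Paul, D.P. Williamson, Easy capacitated facility location problems, with connections to lot-sizing, Oper. Res. Lett. 48 (2020); arXiv:2001.02727.

[15] P. Skowron, P. Faliszewski, A. Slinko, Achieving fully proportional representation: approximability results, Artificial Intelligence 222 (2015) 67–103.
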